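# An energy proof of penalty convergence for distributed-boundary optimal control of nonlinear complementarity systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Cen, Haddad, Nguyen and Zeng studied a penalty approximation of an optimal control problem for a double obstacle system with mixed boundary conditions. Their main theorem states that the penalized control problems are solvable and that optimal controls, states and values converge along a subsequence. We give a short proof of this theorem, with one necessary correction. The setting is theirs: a radial elliptic operator of $p$-growth with $1<p<\infty$, a monotone reaction, a finite convex boundary energy, and a coercive lower semicontinuous cost that is continuous in the state. First, we show that their penalty is discontinuous and that their penalized inequality may have no solution. We therefore write the penalty through its primitive, which changes nothing whenever the original inequality is solvable. Next, we split the energy into a multiple of $\|\nabla v\|_p^p$ and a convex remainder. One chain of inequalities then shows that the state depends continuously on the penalty parameter and the control. A second chain gives both existence and convergence of optimal controls.

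**Keywords** Optimal control · Double obstacle problem · Penalty method · Convex energy · Radon–Riesz property

**Mathematics Subject Classification** 49J20 · 49J40 · 49J45 · 35J87

## 1 Introduction

Throughout, $1<p<\infty$ and $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded connected open set with Lipschitz boundary $\Gamma$ and outer unit normal $\nu$. We fix a measurable partition $\Gamma=\Gamma_1\cup\Gamma_2\cup\Gamma_3$ in which $\Gamma_1$ has positive surface measure. The following system has obstacles $u_*\le u^*$, a convex boundary potential $\phi$, and controls $f$ and $b$.

**Problem 1** *Find $u,\mu\colon\Omega\to\mathbb R$ such that, with $Z=-\operatorname{div}a(x,\nabla u)+g(x,u)-f+\mu$,*

$$
\begin{gathered}
u_*\le u\le u^*,\qquad \mu\ge0,\qquad Z\ge0,\qquad \mu(u-u^*)=Z(u_*-u)=0\quad\text{in }\Omega,\\
u=0\ \text{ on }\Gamma_1,\qquad -a(x,\nabla u)\cdot\nu=b\ \text{ on }\Gamma_2,\qquad -a(x,\nabla u)\cdot\nu\in\partial\phi(x,u)\ \text{ on }\Gamma_3 .
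\end{gathered}
$$

Duan-Wang-Zhou [8] applied a power penalty to the Dirichlet case, for strongly monotone $a$ and $p>N$. Cen-Haddad-Nguyen-Zeng [4] considered Problem 1 for a class of radial operators and minimized a cost over $(f,b)$. Their main result, [4, Theorem 20], asserts that each penalized control problem has a solution. It also asserts that, as the penalty parameter $\lambda$ tends to infinity, a subsequence of optimal controls converges weakly to an optimal control of the obstacle problem, with strong convergence of the states and convergence of the minimal values. The proof uses an existence theorem of Liu-Migórski-Zeng [12] for mixed variational inequalities, and the $(S)_+$ property of the differential operator. It passes to the limit in a variational inequality three times, in Theorems 10, 18 and 20 of [4].

The closest abstract result that we know is due to Sofonea-Tarzia [14]. They let the penalty parameter and the control vary together and deduce convergence of optimal pairs, an order of argument that we follow. Gariboldi-Ochal-Sofonea-Tarzia [11] derive penalty convergence from a general convergence criterion. Both proofs use pseudomonotonicity and concern strongly monotone Lipschitz operators on Hilbert spaces. They allow operators without a potential, which we do not, but they do not cover the class in [4].

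This paper has two aims. The first is to correct the statement. Contrary to [4, Lemma 8], the penalty used there jumps at the lower obstacle, and the penalized state need not exist (Example 6). One can keep that penalty and write it through its primitive, or remove the jump by changing a sign. We prove the theorem for both repairs at once. We also obtain it as printed whenever its penalized solution maps exist. Our hypotheses, listed in Sects. 3 and 4, follow from those used in [4]. For $p=N$ this includes the finiteness of the boundary energy, which is tacit there (Remark 4).

The second and principal aim is a simpler proof. The operators in [4] have a potential, and their ellipticity condition shows that every state, penalized or not, minimizes a functional of the form

$$
c\|\nabla v\|_{L^p}^p+\text{a convex lower semicontinuous functional},\qquad c>0 .
$$

Existence then follows from the direct method. A single comparison of energies shows that a weak limit of states is feasible, is a strong limit, and is the correct state. No existence theorem for monotone operators, pseudomonotonicity or $(S)_+$ property is needed, and we never pass to the limit in a variational inequality.

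The ingredients are classical. Penalizing an energy goes back to Courant [7]. The comparison of lower and upper limits is that of variational convergence; see Mosco [13] and, for control problems, Buttazzo-Dal Maso [2]. Recovering strong convergence from a norm term is the usual stability argument for Tikhonov regularization; see Engl-Kunisch-Neubauer [10] and Clason [6], and Visintin [15] for strictly convex integrands. Subtracting a power from a monotone function is also a known device, used for instance by Carvalho-Santos-Silva [3] to verify $(S)_+$. Our contribution is the correction and the reduction of the theorem to these ingredients.

Section 2 lists the textbook facts that we use. Section 3 treats the states, and Sect. 4 proves the main result, Theorem 12.

## 2 Mathematical preliminaries

We write $\rightharpoonup$ for weak convergence, $r'$ for the conjugate exponent of $r$, and $C$ for constants depending only on the fixed data. Let $p^*=Np/(N-p)$ if $p<N$, and $p^*=\infty$ otherwise. Set

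$$
V=\{v\in W^{1,p}(\Omega): v=0\text{ on }\Gamma_1\},\qquad \|v\|=\Big(\int_\Omega|\nabla v|^p\,dx\Big)^{1/p},
$$

$$
K=\{v\in V: u_*\le v\le u^*\text{ a.e. in }\Omega\},\qquad \Lambda=L^{p'}(\Omega)\times L^{p'}(\Gamma_2).
$$

We use the following standard facts.

**(F1)** The norm $\|\cdot\|$ is equivalent on $V$ to the Sobolev norm, and $V$ and $\Lambda$ are reflexive. The embedding $V\subset L^r(\Omega)$ is continuous for $1\le r<p^*$. The embedding $V\subset L^p(\Omega)$ and the trace $V\to L^p(\Gamma)$ are compact. If $v\in V$, then $|v|\in V$ has the same norm, and its trace is the absolute value of the trace of $v$.

**(F2)** A convex function on $V$ that is bounded on bounded sets is continuous [9, Chapter I]. A proper convex lower semicontinuous function $V\to(-\infty,\infty]$ is weakly lower semicontinuous and has a continuous affine minorant. It attains its minimum if it tends to $\infty$ as $\|v\|\to\infty$ [1, Proposition 1.10, Corollaries 3.9 and 3.23].

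**(F3)** (Radon–Riesz property) If $v_n\rightharpoonup v$ in $V$ and $\limsup\|v_n\|\le\|v\|$, then $v_n\to v$ in $V$.

Fact (F3) holds in every uniformly convex Banach space [1, Proposition 3.32], and hence in $L^p$ [5]. It applies to $V$ because $v\mapsto\nabla v(x)\cdot e$ is a constant multiple of a linear isometry from $V$ into $L^p(\Omega\times\mathbb S^{N-1})$.

For $z=(f,b)\in\Lambda$ put $\ell_z(v)=\int_\Omega fv\,dx-\int_{\Gamma_2}bv\,d\Gamma$. By (F1), $|\ell_z(v)|\le C\|z\|_\Lambda\|v\|$, and

$$
z_n\rightharpoonup z\text{ in }\Lambda,\quad v_n\rightharpoonup v\text{ in }V\quad\Longrightarrow\quad \ell_{z_n}(v_n)\to\ell_z(v). \tag{2.1}
$$

We recall the usual characterization of a convex minimum [9, Chapter II].

**Lemma 2** *Let $F\colon V\to\mathbb R$ be convex and Gâteaux differentiable, let $\psi\colon V\to(-\infty,\infty]$ be convex, and let $\psi(u)<\infty$. Then $u$ minimizes $F+\psi$ if and only if*

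$$
\langle F'(u),v-u\rangle+\psi(v)-\psi(u)\ge0\quad\text{for all }v\in V.
$$

***Proof*** If $u$ is a minimizer, convexity of $\psi$ gives $t^{-1}[F(u+t(v-u))-F(u)]+\psi(v)-\psi(u)\ge0$ for $0<t<1$. Let $t\to0$. The converse follows from $F(v)-F(u)\ge\langle F'(u),v-u\rangle$. □

With the notation

$$
\langle Au,v\rangle=\int_\Omega\big(a(x,\nabla u)\cdot\nabla v+g(x,u)v\big)\,dx,\qquad \varphi(v)=\int_{\Gamma_3}\phi(x,v)\,d\Gamma,
$$

weak solutions of Problem 1 are defined as follows [4, Problem 2].

**Problem 3** *Given $z\in\Lambda$, find $u\in K$ such that*

$$
\langle Au,v-u\rangle+\varphi(v)-\varphi(u)\ge\ell_z(v-u)\quad\text{for all }v\in K.
$$

## 3 Existence and convergence of the states

The following five hypotheses are in force from now on.

$\underline{H(a)}$: $a(x,0)=0$ and $a(x,\xi)=a_0(x,|\xi|)\xi$ for $\xi\ne0$, where $a_0\in C^1(\overline\Omega\times(0,\infty))$ and $a_0(x,t)t\to0$ as $t\to0^+$. For all $x\in\overline\Omega$, $\xi\neq0$ and $y\in\mathbb R^N$,

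$$
\nabla_\xi a(x,\xi)y\cdot y\ge\frac{\vartheta(|\xi|)}{|\xi|}|y|^2,\qquad |\nabla_\xi a(x,\xi)|\le a_5\frac{\vartheta(|\xi|)}{|\xi|}.
$$

Here $a_3t^{p-1}\le\vartheta(t)\le a_4(t^{q-1}+t^{p-1})$ for $t>0$, with $a_3,a_4,a_5>0$ and $1<q<p$.

$\underline{H(g)}$: $g\colon\Omega\times\mathbb R\to\mathbb R$ is measurable in $x$, and continuous and nondecreasing in $s$. Moreover $|g(x,s)|\le\alpha_g(x)+\beta_g|s|^{p/q_1'}$, where $1<q_1<p^*$, $\alpha_g\in L^{q_1'}(\Omega)$ and $\beta_g>0$.

$\underline{H(\phi)}$: $\phi\colon\Gamma_3\times\mathbb R\to\mathbb R$ is measurable in $x$ and convex in $s$, and $\phi(\cdot,v(\cdot))\in L^1(\Gamma_3)$ for every $v\in V$.

$\underline{H(0)}$: $u_*,u^*\colon\Omega\to\mathbb R$ are measurable and $K\ne\emptyset$. We fix $v_0\in K$.

$\underline{H(\theta)}$: The penalty $\theta\colon\Omega\times\mathbb R\to\mathbb R$ is Lebesgue$\,\otimes\,$Borel measurable. For a.e. $x$, the function $\theta(x,\cdot)$ is nondecreasing, vanishes exactly on $[u_*(x),u^*(x)]$, and satisfies $|\theta(x,s)|\le C(1+|s-v_0(x)|^{p-1})$.

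***Remark 4*** Hypotheses $H(a)$ and $H(g)$ retain only some of the conditions in [4]. That paper works with $u_*\le0\le u^*$, so $H(0)$ holds with $v_0=0$.

In [4], $\phi(\cdot,v)$ is assumed integrable for all $v\in L^{p_*}(\Gamma_3)$, where $p_*=(N-1)p/(N-p)$ if $p<N$ and $p_*=\infty$ otherwise. For $p\ne N$ this gives $H(\phi)$ by the trace theorem. For $p=N$ traces may be unbounded, so that condition alone does not ensure that the boundary integrals exist. They are taken to be finite on $V$ in [4, (3.4)], and $H(\phi)$ makes this explicit.

Finally, fix $\varepsilon>0$ and $\delta\ge1$. Let $d=\operatorname{dist}(s,[u_*(x),u^*(x)])$, and let $\sigma=-1$ if $s<u_*(x)$ and $\sigma=1$ otherwise. The penalty of [4, (3.6)] and its continuous variant are, respectively,

$$
\theta_\varepsilon(x,s)=\sigma\,(d^{1/p'}+\varepsilon)^{1/\delta}-\varepsilon^{1/\delta},\qquad
\widetilde\theta_\varepsilon(x,s)=\sigma\big[(d^{1/p'}+\varepsilon)^{1/\delta}-\varepsilon^{1/\delta}\big].
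$$

Both are nondecreasing in $s$ and vanish exactly when $d=0$. Since $d\le|s-v_0(x)|$ and $1/(p'\delta)\le p-1$, both satisfy $H(\theta)$.

For $\theta=\theta_\varepsilon$, the next problem is [4, Problem 9].

**Problem 5** *Given $0<\lambda<\infty$ and $z\in\Lambda$, find $u\in V$ such that*

$$
\langle Au,v-u\rangle+\varphi(v)-\varphi(u)+\lambda\int_\Omega\theta(x,u)(v-u)\,dx\ge\ell_z(v-u)\quad\text{for all }v\in V.
$$

The function $\theta_\varepsilon$ jumps by $2\varepsilon^{1/\delta}$ at $s=u_*(x)$, and this can destroy solvability.

***Example 6*** Take $p=2$, $\Gamma_1=\Gamma$, $a(x,\xi)=\xi$, $g(x,s)=s$, $u_*=0$, $u^*=1$ and $\theta=\theta_\varepsilon$. These data satisfy the hypotheses of [4]. Given any $\lambda>0$, let $f\equiv-\lambda\varepsilon^{1/\delta}$. If $u$ solves Problem 5, the choice $v=0$ gives

$$
\int_\Omega(|\nabla u|^2+u^2)\,dx+\lambda\int_\Omega\big(\theta_\varepsilon(x,u)+\varepsilon^{1/\delta}\big)u\,dx\le0 .
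$$

The second integrand is nonnegative, so $u=0$. Problem 5 then says that $\int_\Omega fv\,dx\le0$ for all $v\in V$, which is false. Thus [4, Theorem 10(i)] fails for these data, and the penalized solution map in [4, Theorem 20] is not defined on all of $\Lambda$.

To repair this, set

$$
P(v)=\int_\Omega\int_{v_0(x)}^{v(x)}\theta(x,s)\,ds\,dx .
$$

By $H(\theta)$, the inner integral is nonnegative and vanishes exactly when $u_*(x)\le v(x)\le u^*(x)$. Hence $P\ge0$ and $K=\{P=0\}$. We allow $\lambda=\infty$, with the convention $\infty\cdot0=0$.

**Problem 7** *Given $\lambda\in(0,\infty]$ and $z\in\Lambda$, find $u\in V$ with $\lambda P(u)<\infty$ such that*

$$
\langle Au,v-u\rangle+\varphi(v)-\varphi(u)+\lambda P(v)-\lambda P(u)\ge\ell_z(v-u)\quad\text{for all }v\in V.
$$

For $\lambda=\infty$ this is exactly Problem 3. We solve it using the energy and the constant

$$
E(v)=\int_\Omega\Big(\int_0^{|\nabla v(x)|}a_0(x,t)t\,dt+\int_0^{v(x)}g(x,s)\,ds\Big)dx,\qquad c=\frac{a_3}{p(p-1)} .
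$$

**Lemma 8** *Under the five hypotheses above, the following hold.*

(i) *The functionals $E-c\|\cdot\|^p$, $P$ and $\varphi$ are finite, convex and continuous on $V$.*

(ii) *$E$ is Gâteaux differentiable with $E'=A$. If $\theta$ is continuous in $s$, then $P$ is Gâteaux differentiable with $\langle P'(u),v\rangle=\int_\Omega\theta(x,u)v\,dx$.*

***Proof*** (i) Let $h(x,t)=a_0(x,t)t=a(x,te)\cdot e$, where $e$ is a unit vector. Then $\partial_th=\nabla_\xi a(x,te)e\cdot e$, so

$$
a_3t^{p-2}\le\partial_th(x,t)\le C(t^{q-2}+t^{p-2}),\qquad h(x,0^+)=0 .
$$

It follows that $0\le h(x,t)\le C(1+t^{p-1})$, and that $h(x,t)-cpt^{p-1}$ is nonnegative and nondecreasing in $t$. The primitive of the latter function is therefore nondecreasing and convex. Hence

$$
\xi\mapsto\int_0^{|\xi|}h(x,t)\,dt-c|\xi|^p\quad\text{is convex on }\mathbb R^N .
$$

The primitives of $g(x,\cdot)$ and $\theta(x,\cdot)$ are convex as well. Thus $E-c\|\cdot\|^p$ and $P$ are convex. They are bounded on bounded sets by the growth conditions, Hölder's inequality and $V\subset L^p(\Omega)\cap L^{q_1}(\Omega)$. By (F2) they are continuous.

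By $H(\phi)$, $\varphi$ is finite and convex. To prove continuity it suffices, by passing to subsequences, to consider $v_n\to v$ with $\sum\|v_n-v\|<\infty$. By (F1), $w=|v|+\sum|v_n-v|$ lies in $V$, and a.e. on $\Gamma_3$ we have $v_n\to v$ and $|v_n|\le w$. Convexity gives

$$
2\phi(x,0)-M\le\phi(x,v_n)\le M,\qquad M=\max\{\phi(x,w),\phi(x,-w)\}\in L^1(\Gamma_3).
$$

The finite convex function $\phi(x,\cdot)$ is continuous, so $\varphi(v_n)\to\varphi(v)$ by dominated convergence.

(ii) The function $\xi\mapsto\int_0^{|\xi|}h(x,t)\,dt$ is $C^1$ with gradient $a(x,\xi)$. For $|\tau|\le1$, the $\tau$-derivative of the integrand of $E(u+\tau v)$ is bounded in absolute value by the integrable function

$$
C\big(1+(|\nabla u|+|\nabla v|)^{p-1}\big)|\nabla v|+\big(\alpha_g+\beta_g(|u|+|v|)^{p/q_1'}\big)|v| .
$$

We may therefore differentiate under the integral sign. For $P$, use the bound $C\big(1+(|u-v_0|+|v|)^{p-1}\big)|v|$. □

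Put $R=E-c\|\cdot\|^p+\varphi$, which is convex and continuous, and define

$$
J_{\lambda,z}=E+\varphi+\lambda P-\ell_z=c\|\cdot\|^p+R+\lambda P-\ell_z .
$$

Since $R$ has a continuous affine minorant and $P\ge0$, we have, uniformly in $\lambda$,

$$
J_{\lambda,z}(v)\ge c\|v\|^p-C(1+\|z\|_\Lambda)(1+\|v\|). \tag{3.1}
$$

**Theorem 9** *Assume $H(a)$, $H(g)$, $H(\phi)$, $H(0)$ and $H(\theta)$. Let $\lambda\in(0,\infty]$ and $z\in\Lambda$.*

(i) *$J_{\lambda,z}$ has a unique minimizer $S_\lambda(z)$, and this is the unique solution of Problem 7. In particular, $S_\infty(z)$ is the unique solution of Problem 3.*

(ii) *Let $\lambda<\infty$. Any solution of Problem 5 equals $S_\lambda(z)$. If $\theta$ is continuous in $s$, then $S_\lambda(z)$ does solve Problem 5.*

***Proof*** (i) The functional $\lambda P$ is convex and lower semicontinuous; for $\lambda=\infty$ it is the indicator of the closed convex set $K$. So $J_{\lambda,z}$ is lower semicontinuous, finite at $v_0$, and strictly convex on its domain because $\|\cdot\|^p$ is. By (3.1) and (F2), it has exactly one minimizer. Now apply Lemma 2 with $F=E-\ell_z$ and $\psi=\varphi+\lambda P$.

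(ii) Monotonicity of $\theta$ gives $P(v)-P(u)\ge\int_\Omega\theta(x,u)(v-u)\,dx$, so every solution of Problem 5 solves Problem 7. For continuous $\theta$, apply Lemma 2 with $F=E+\lambda P-\ell_z$ and $\psi=\varphi$. □

The next theorem is the only convergence result for states that we need.

**Theorem 10** *Under the hypotheses of Theorem 9, let $\lambda_n\to\lambda$ in $(0,\infty]$ and $z_n\rightharpoonup z$ in $\Lambda$. Then $S_{\lambda_n}(z_n)\to S_\lambda(z)$ strongly in $V$.*

***Proof*** Write $u_n=S_{\lambda_n}(z_n)$, $u=S_\lambda(z)$, $J_n=J_{\lambda_n,z_n}$, $J=J_{\lambda,z}$ and $Q=R+\lambda P-\ell_z$. The numbers $J_n(v_0)$ are bounded because $P(v_0)=0$. Since $J_n(u_n)\le J_n(v_0)$, (3.1) shows that $\{u_n\}$ is bounded. It therefore suffices to show that any weakly convergent subsequence, say $u_n\rightharpoonup w$, converges strongly to $u$.

By (F2), $R$ and $P$ are weakly lower semicontinuous. For each $0<\kappa<\lambda$ we have $\liminf\lambda_nP(u_n)\ge\kappa P(w)$, and so $\liminf\lambda_nP(u_n)\ge\lambda P(w)$. Also $J_n(u)\to J(u)$, where for $\lambda=\infty$ we use $P(u)=0$. These facts, (2.1) and the minimality of $u_n$ and $u$ give

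$$
c\limsup_{n\to\infty}\|u_n\|^p+Q(w)\le\limsup_{n\to\infty}J_n(u_n)\le\lim_{n\to\infty}J_n(u)=J(u)\le J(w)=c\|w\|^p+Q(w). \tag{3.2}
$$

As $J(u)$ is finite, (3.2) shows that $Q(w)$ is finite. Cancelling it yields $\limsup\|u_n\|\le\|w\|$, so $u_n\to w$ by (F3). The two ends of (3.2) are now equal. Hence $J(w)=J(u)$, and $w=u$ by uniqueness. □

## 4 Distributed-boundary optimal control problems

Given a cost $L\colon V\times\Lambda\to\mathbb R$, put

$$
j_\lambda(z)=L(S_\lambda(z),z),\qquad m_\lambda=\inf_{z\in\Lambda}j_\lambda(z).
$$

**Problem 11** *Given $\lambda\in(0,\infty]$, find $z=(f,b)\in\Lambda$ such that $j_\lambda(z)=m_\lambda$.*

For $\lambda=\infty$ this is the control problem for the obstacle system, and for $\lambda<\infty$ it is the penalized one. The assumptions on the cost are those of [4].

$\underline{H(L)}$: $L$ is bounded from below, and

(i) $L(\cdot,z)$ is continuous on $V$ for each $z\in\Lambda$;

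(ii) $L(u,z)\le\liminf L(u_n,z_n)$ whenever $u_n\to u$ in $V$ and $z_n\rightharpoonup z$ in $\Lambda$;

(iii) $L(u,z)\ge\rho(z)$ for all $u$ and $z$, where $\rho(z)\to\infty$ as $\|z\|_\Lambda\to\infty$.

**Theorem 12** *Assume $H(a)$, $H(g)$, $H(\phi)$, $H(0)$, $H(\theta)$ and $H(L)$.*

(i) *Problem 11 has a solution for every $\lambda\in(0,\infty]$.*

(ii) *Let $\lambda_n\to\lambda$ in $(0,\infty]$, and let $z_n$ solve Problem 11 for $\lambda_n$. Then there is a solution $z$ of Problem 11 for $\lambda$ such that, along a subsequence,*

$$
z_n\rightharpoonup z\ \text{ in }\Lambda,\qquad S_{\lambda_n}(z_n)\to S_\lambda(z)\ \text{ in }V,\qquad L(S_{\lambda_n}(z_n),z_n)\to L(S_\lambda(z),z).
$$

*Moreover, $m_{\lambda_n}\to m_\lambda$ along the whole sequence.*

***Proof*** All the infima are finite because $L$ is bounded from below. Let $\lambda_n\to\lambda$, and let $z_n$ be any controls with $j_{\lambda_n}(z_n)\le m_{\lambda_n}+1/n$. For each fixed $y\in\Lambda$, Theorem 10 and $H(L)$(i) give

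$$
\limsup_{n\to\infty}j_{\lambda_n}(z_n)\le\lim_{n\to\infty}j_{\lambda_n}(y)=j_\lambda(y).
$$

Thus $\limsup j_{\lambda_n}(z_n)\le m_\lambda$. By $H(L)$(iii), $\{z_n\}$ is bounded, so $z_n\rightharpoonup z$ along a subsequence. Along it, Theorem 10 gives $S_{\lambda_n}(z_n)\to S_\lambda(z)$, and $H(L)$(ii) yields

$$
m_\lambda\le j_\lambda(z)\le\liminf_{n\to\infty}j_{\lambda_n}(z_n)\le\limsup_{n\to\infty}j_{\lambda_n}(z_n)\le m_\lambda .
$$

Hence $z$ is optimal and the costs converge to $m_\lambda$.

Taking $\lambda_n\equiv\lambda$ proves (i). Taking $z_n$ optimal proves the first assertion of (ii). The same argument applies to every subsequence, so $m_{\lambda_n}\to m_\lambda$. □

***Remark 13*** Part (i) with $\lambda<\infty$ and part (ii) with $\lambda=\infty$ are the two assertions of [4, Theorem 20]. By Remark 4 and Theorem 9(ii), they hold in each of the following forms:

- for the original penalty $\theta_\varepsilon$, with Problem 7 as the state problem;
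- for the continuous penalty $\widetilde\theta_\varepsilon$, with Problem 5 as the state problem;
- for $\theta_\varepsilon$ and Problem 5, exactly as in [4], whenever that problem is solvable for all controls at the parameters considered.

Example 6 shows that the last proviso cannot be omitted. Theorems 7 and 18 of [4], and its Theorem 10 with the same correction, are contained in Theorems 9, 10 and 12 above.
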